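\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Pd}{Pr_{des}}

\title{\bf A Necessary and Sufficient Condition for Reinforcement Learning Under Probabilistic Temporal Logic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning (RL) when a bounded temporal logic constraint must hold with a desired probability in every episode, and each transition probability is only known to lie in an interval. Lin et al.\ gave a sufficient condition for this guarantee. It comes from a backward recursion on which recent shields also rely. The recursion lets the transition probabilities change at every step, and it can return $0$ when a probability close to $1$ can be guaranteed. We replace the condition by a necessary and sufficient one, and we describe all learners that have the guarantee. We then give such a learner whose regret against the best of them is $\tilde O(\sqrt{dK})$ over $K$ episodes, where $d$ is the number of uncertain transitions. The exact threshold is computable in time $N^{O(d)}$, where $N$ counts the input and the requested bits of precision. This cost cannot be avoided. The problem is EXPTIME-complete already for reaching one region by a deadline, and under the Exponential Time Hypothesis the exponent cannot be reduced to $o(d)$.
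\end{abstract}

\section{Introduction}

A robot that is trained by reinforcement learning (RL) in the field must often carry out a mission while it learns. It is then not enough that the final policy be acceptable. The mission should succeed with a prescribed probability in every episode, including the first, when the robot has only prior knowledge of its dynamics.

Safety during learning is often modeled by a constrained Markov decision process (MDP). Given a strictly safe baseline policy, the algorithms in \cite{liu,bura,yu} have sublinear regret and keep all episodes safe with high confidence. They compete with the best policy that is feasible in the true MDP, which is a stronger benchmark than ours. However, their safety guarantee can fail on misleading data, and they do not address when the prior knowledge yields a safe baseline.

Missions with deadlines are conveniently written in temporal logic (TL) and enforced by shields that restrict the actions \cite{alshiekh,heck}. Building on \cite{aksaray}, Lin, Koochakzadeh, Yaz{\i}c{\i}o\u{g}lu and Aksaray \cite{lin} assume an interval for each transition probability and compute a lower bound $f$ on the probability of satisfaction by backward recursion. Their main theorem states that pruned Q-learning reaches the desired probability $\Pd$ in every episode if $f\ge\Pd$ at all initial states. A later switching method \cite{lin2} collects more reward in simulations, but its guarantee holds only with high confidence. The strongest result we know of for this kind of prior is the robust shield of Hamel-De le Court et al.\ \cite{hamel}. It is sound and optimal against an adversary who chooses the transition probabilities anew at every step, and it also needs $f\ge\Pd$ at the initial state.

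The MDP in \cite{lin}, however, is fixed. For unconstrained discounted problems with interval uncertainty, fixed and changing probabilities give the same worst-case value \cite{iyengar,nilim}. Under a deadline they do not. Evaluating a policy against a fixed unknown model is NP-hard in general \cite{wiesemann}, and finite-horizon planning against an explicit list of models is PSPACE-complete (see \cite{bovy}).

This paper treats the problem of \cite{lin} with the same prior information and the same guarantee. It improves on Theorems~1 and~2 of \cite{lin} as follows.
1) We weaken their hypothesis to one that is also necessary, and we characterize all learners that have the guarantee (Theorem~\ref{th:exact}). On a five-state MDP, the probability that can be certified rises from $0$, for both \cite{lin} and \cite{hamel}, to nearly $1$.
2) For every fixed number of uncertain transitions, we compute the exact threshold in time polynomial in the input and in the number of requested bits (Theorem~\ref{th:compute}).
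3) We add a regret bound against the best learner that has the guarantee (Theorem~\ref{th:regret}). It needs no safety margin. The methods of \cite{lin,hamel} can be confined to an arbitrarily small fraction of this optimal return.
4) Our running time, unlike that of \cite{lin}, is exponential in the number of uncertain transitions. We prove matching lower bounds (Theorem~\ref{th:hard}). In particular, no polynomial-time test is both necessary and sufficient.

\section{Preliminaries: Bounded Temporal Logic}

Let $AP$ be a set of atomic propositions. The truth of a bounded TL formula $\phi$ with time bound $T$ is determined by a word $\mathbf o=o(0)\dots o(T)$ over $2^{AP}$. Our examples use Time Window Temporal Logic (TWTL) \cite{twtl}, whose notation is recalled in the Appendix. As in \cite{lin}, the algorithms receive $\phi$ as an automaton.

\begin{definition}[Total FSA]
A total finite state automaton (FSA) for $\phi$ consists of a finite set $Q$, a state $q_{init}\in Q$, a set $F\subseteq Q$, and a map $\delta:Q\times2^{AP}\to Q$, such that $\mathbf o\models\phi$ exactly when reading $\mathbf o$ from $q_{init}$ leads to $F$.
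\end{definition}

\section{Problem Statement}

Let $M=(S,A,\Delta_M,R)$ be a finite MDP with labeling $l:S\to2^{AP}$ and discount factor $\gamma\in(0,1)$. The transition function $\Delta_M$ and the reward function $R$ are unknown. Rewards are scaled to $[0,1]$, and the agent observes $R(z)$ when it tries the pair $z=(s,a)$. It knows rational bounds $\Delta_{min},\Delta_{max}$ such that $\Delta_M$ lies in the polytope
\[
\U=\Big\{\Delta:\ 0\le\Delta_{min}\le\Delta\le\Delta_{max},\ \ \textstyle\sum_{s'}\Delta(z,s')=1\ \text{for all }z\Big\}.
\]
A transition $e=(s,a,s')$ is \emph{uncertain} if $\Delta(e)$ is not constant on $\U$, and then the pair $(s,a)$ is also called uncertain. Let $E$ be the set of uncertain transitions and let $d=\max\{1,|E|\}$.

An episode consists of $T$ actions. Episode $m$ starts at a state $s_m$ and produces the word $\mathbf o_m$ of its $T+1$ state labels. As in \cite{lin}, the MDP is never reset: $s_1=s_{init}$, and $s_{m+1}$ is the last state of episode $m$. A \emph{learner} maps the observed history to a distribution over actions. Let $\Hist_m$ be the history at the start of episode $m$.

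\begin{definition}[Admissible Learner]
A learner is admissible from $s_{init}$ if, for every $\Delta_M\in\U$, every $R$, and every $m\ge1$,
\begin{equation}\label{eq:adm}
\Pr(\mathbf o_m\models\phi\mid\Hist_m)\ge\Pd\quad\text{almost surely.}
\end{equation}
\end{definition}

This is the guarantee that the algorithms of \cite{lin} provide, since their theorems hold whatever the Q-table and the starting state of the episode. They are based on $f(s,q,T)=\mathbf 1[q\in F]$ and
\begin{equation}\label{eq:f}
f(s,q,t)=\max_{a\in A}\min_{\Delta\in\U}\sum_{s'}\Delta(s,a,s')\,f\big(s',\delta(q,l(s')),t+1\big).
\end{equation}
Put $f_0(s)=f(s,\delta(q_{init},l(s)),0)$. The hypothesis of \cite[Theorem~1]{lin} is $\Pd\le\min_sf_0(s)$. By backward induction, $f_0(s)$ is the largest probability of satisfaction that can be guaranteed against a \emph{dynamic adversary}, who picks a new $\Delta\in\U$ at each step.

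\begin{problem}
Given $S$, $A$, $\Delta_{min}$, $\Delta_{max}$, $l$, $\phi$, $s_{init}$, and $\Pd\in(0,1]$, decide whether an admissible learner exists. If so, find one that learns to collect the largest expected discounted return available to admissible learners.
\end{problem}

\section{Proposed Approach}

The time-total product MDP of \cite{lin} records the state, the progress toward $\phi$, and the time. When $\Delta_M$ is fixed, the transitions seen early in an episode also carry information about the later ones. We therefore add a counter for each uncertain transition.

\begin{definition}[Count Product]
The nodes of the count product are the tuples $v=(s_v,q_v,t_v,\bn_v)$ in $S\times Q\times\{0,\dots,T\}\times\mathbb N^E$ with $\|\bn_v\|_1\le t_v$. A transition $e=(s_v,a,s')$ leads from $v$ to
\[
v\cdot e=\big(s',\ \delta(q_v,l(s')),\ t_v+1,\ \bn_v+\mathbf 1_e\big),
\]
where $\mathbf 1_e$ is the unit vector of $e$ if $e\in E$ and is zero otherwise. Its weight $w(e)$ is $1$ if $e\in E$ and is its known probability otherwise. An episode from $s$ starts at $v_s=(s,\delta(q_{init},l(s)),0,\mathbf 0)$.
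\end{definition}

\begin{definition}[Plan]
A plan from $s$ is a family $x$ of nonnegative numbers $x(v)$ and $x(v,a)$ such that $x(v)=\mathbf 1[v=v_s]$ when $t_v=0$, and
\begin{equation}\label{eq:flow}
x(v)=\sum_ax(v,a)\quad(t_v<T),\qquad
x(v')=\sum_{\substack{v,\ e=(s_v,a,s'):\\ v\cdot e=v'}}w(e)\,x(v,a)\quad(t_{v'}>0).
\end{equation}
Its policy $\pi_x$ takes $a$ at $v$ with probability $x(v,a)/x(v)$, and is arbitrary where $x(v)=0$. The plan \emph{ends in} $W\subseteq S$ if $x(v)=0$ whenever $t_v=T$ and $s_v\notin W$.
\end{definition}

There are at most $|S||Q|(T+1)^{d+1}$ nodes. By \eqref{eq:flow}, the values $x(v)$ at time $t$ sum to at most $(d+1)^t$. Hence the plans from $s$ that end in $W$ form a polytope.

\subsection{Evaluation of the Exact Probability of Satisfaction}

We first show that plans represent all policies under all models at once. This factorization through counts is classical for Bernoulli bandits. Baas et al.\ \cite{baas} use it to impose constraints under finitely many priors. Write $\Delta^{\bn}=\prod_{e\in E}\Delta(e)^{\bn(e)}$, with $0^0=1$.

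\begin{lemma}\label{lem:plan}
For every randomized history-dependent policy $\pi$ for one episode from $s$, there is a plan $x$ such that, for all $\Delta\in\U$,
\begin{equation}\label{eq:fact}
{\Pr}^\pi_\Delta(\text{visit }v)=x(v)\Delta^{\bn_v},\qquad
{\Pr}^\pi_\Delta(\text{visit }v\text{ and take }a)=x(v,a)\Delta^{\bn_v}.
\end{equation}
Conversely, every plan $x$ satisfies \eqref{eq:fact} with $\pi=\pi_x$.
\end{lemma}

\begin{proof}
Every transition satisfies $\Delta^{\bn_v}\Delta(e)=w(e)\Delta^{\bn_{v\cdot e}}$. Hence a partial history $\omega$ that leads to $v$ has probability $\mu(\omega)\Delta^{\bn_v}$, where $\mu(\omega)$ is the product of its action probabilities and its weights. Let $x(v)$ and $x(v,a)$ be the sums of $\mu(\omega)$ and of $\mu(\omega)\pi(a\mid\omega)$ over these histories. Then \eqref{eq:flow} and \eqref{eq:fact} hold. The converse follows from the same identity and \eqref{eq:flow} by induction on $t_v$.
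\end{proof}

The probability of satisfying $\phi$ is therefore
\[
\Phi_x(\Delta)=\sum_{v:\ t_v=T,\ q_v\in F}x(v)\Delta^{\bn_v},
\]
which is linear in $x$ and has degree at most $T$ in $\Delta$. Because there are no resets, a plan must also leave the agent in a state from which the next episode can succeed.

\begin{definition}[Sustainable Set, Exact Threshold]
Let $\X_\rho(s,W)$ be the set of plans from $s$ that end in $W$ and satisfy $\Phi_x\ge\rho$ on $\U$. A set $W$ is $\rho$-sustainable if $\X_\rho(s,W)\ne\emptyset$ for all $s\in W$. Let $W_\rho$ be the union of all such sets, and let
\[
Pr^*(s)=\max\{\rho\in[0,1]:s\in W_\rho\}.
\]
\end{definition}

The sets $\X_\rho(s,W)$ are compact and convex, grow with $W$, and shrink as $\rho$ grows. So $W_\rho$ is itself $\rho$-sustainable. The maximum is attained because $W_0=S$, the plan sets are compact, and $S$ has finitely many subsets. We call a history \emph{possible} if it has positive probability under some $\Delta\in\U$.

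\begin{theorem}\label{th:exact}
Let $W^*=W_{\Pd}$.
\begin{itemize}
\item[(a)] A learner is admissible if and only if, for every $R$ and after every possible history $\Hist_m$, its plan for episode $m$ lies in $\X_{\Pd}(s_m,W^*)$.
\item[(b)] A learner that is admissible from $s_{init}$ exists if and only if
\begin{equation}\label{eq:cond}
\Pd\le Pr^*(s_{init}).
\end{equation}
\item[(c)] The hypothesis of either Theorem~1 or Theorem~2 of \cite{lin} implies \eqref{eq:cond} for every $s_{init}$.
\item[(d)] If \eqref{eq:cond} fails at some state, then there is a starting state from which every learner has $\Pr(\mathbf o_1\models\phi)<\Pd$ for some $\Delta_M\in\U$.
\end{itemize}
\end{theorem}

Part (d) shows that necessity does not come from the conditioning in \eqref{eq:adm}. If all starting states are to be covered, as in \cite{lin}, the unconditional guarantee has the same threshold.

\begin{proof}
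(a) The condition is sufficient by Lemma~\ref{lem:plan}. For the converse, let $\U^+$ be the set of $\Delta\in\U$ that are positive on all of $E$. Each $e\in E$ has positive probability under some model, and the average of these models lies in $\U^+$. By convexity, $\U^+$ is dense in $\U$. A possible history has positive probability under every model in $\U^+$.

Fix an admissible learner and a reward function, and let $x$ be the plan that follows a possible history $\Hist_m$. Then \eqref{eq:adm} gives $\Phi_x\ge\Pd$ on $\U^+$, and hence on $\U$ by continuity. Let $W$ be the set of states at which some possible history starts an episode. If $t_v=T$ and $x(v)>0$, then $v$ has positive probability under the models in $\U^+$, so $s_v\in W$. Thus $x\in\X_{\Pd}(s_m,W)$. It follows that $W$ is $\Pd$-sustainable, so $W\subseteq W^*$.

(b) If an admissible learner exists, the argument above gives $s_{init}\in W\subseteq W^*$. Conversely, let $s_{init}\in W^*$. Fix one plan in $\X_{\Pd}(s,W^*)$ for each $s\in W^*$, and use it whenever an episode starts at $s$.

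(c) By \cite[Lemma~1]{lin}, the greedy policy for \eqref{eq:f} satisfies $\phi$ from $s$ with probability at least $f_0(s)$ under every $\Delta\in\U$. So $\Pd\le\min_sf_0(s)$ makes $S$ sustainable.

Theorem~2 of \cite{lin} splits the episode into consecutive time intervals with thresholds $Pr_i$, where $\prod_iPr_i=\Pd$. On the last interval it uses $f$. On each earlier interval $i$ it computes $f^i$ by \eqref{eq:f} from the terminal values $\mathbf 1[f^{i+1}\ge Pr_{i+1}]$, which are at most $f^{i+1}/Pr_{i+1}$. The recursion is monotone and positively homogeneous, so backward induction gives $f\ge f^i\prod_{j>i}Pr_j$ on interval $i$. That theorem assumes $f^1\ge Pr_1$ at all initial states, which therefore implies $\min_sf_0(s)\ge\Pd$.

(d) Otherwise $\X_{\Pd}(s,S)\ne\emptyset$ for every $s$, and then $W^*=S$.
\end{proof}

\subsection{State Pruning Algorithm}

Alg.~1 is run offline. It starts from all states (line 1) and repeatedly removes those from which it finds no safe plan that ends in the current set (lines 3--4). The tolerance $\epsilon\in(0,1)$ affects only which states may be discarded. The returned plans meet $\Pd$ with no tolerance.

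\begin{center}
\begin{tabular}{l}
\hline
\textbf{Alg. 1: State Pruning on the Count Product}\\
\hline
\emph{Input:} $\U$, $l$, total FSA, $T$, $\Pd$, $\epsilon$\qquad\emph{Output:} $W$ and plans $(x_s)_{s\in W}$\\
\hline
1: $W\leftarrow S$\\
2: \textbf{repeat}\\
3: \quad for each $s\in W$, find $x_s\in\X_{\Pd}(s,W)$ or establish $\X_{\Pd+\epsilon}(s,W)=\emptyset$\\
4: \quad remove from $W$ the states for which no plan was found\\
5: \textbf{until} no state is removed\\
\hline
\end{tabular}
\end{center}

Let $N$ be the length of the input. Here $T$ is written in unary, all other numbers including $\epsilon$ are written in binary, and $\delta$ is listed on the labels that occur. Line 3 involves infinitely many constraints, which we handle with two known results.
\begin{itemize}
\item Solvability of $k$ polynomial inequalities of degree at most $T$ in $d$ real variables, with $\ell$-bit coefficients, can be decided in time $\ell^{O(1)}(2kT)^{O(d)}$ \cite[Theorem~1.1]{renegar}.
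\item Given a strong separation oracle for a rational polyhedron, the ellipsoid method finds a point in it or proves it empty. Its time is polynomial in the dimension and in a bound on the encoding length of each defining inequality \cite[Theorem~6.4.1]{gls}.
\end{itemize}

\begin{theorem}\label{th:compute}
Alg.~1 can be run in time $N^{O(d)}$. Its output satisfies $W_{\Pd+\epsilon}\subseteq W\subseteq W_{\Pd}$ and $x_s\in\X_{\Pd}(s,W)$ for all $s\in W$. Hence $Pr^*(s)$ can be computed to within $\epsilon$ in time $N^{O(d)}$.
\end{theorem}

\begin{proof}
As long as $W_{\Pd+\epsilon}\subseteq W$, line 3 must find a plan for every state of $W_{\Pd+\epsilon}$. So this inclusion is preserved. The loop stops after at most $|S|+1$ rounds, and then $W$ is $\Pd$-sustainable. The last claim follows by bisection on $\Pd$. It remains to implement line 3.

Coupling two episodes step by step shows that, for any policy and any function $Z$ of the episode with values in $[0,1]$,
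\begin{equation}\label{eq:lip}
|\Ex_\Delta Z-\Ex_{\Delta'}Z|\le T|S|\,\|\Delta-\Delta'\|_\infty.
\end{equation}
View $\U$ as a subset of $[0,1]^E$, and divide this cube into closed cells of side $2^{-b}$, where $b=\lceil\log_2(T|S|/\epsilon)\rceil$. For each cell $C$ that meets $\U$, let $\Delta_C$ be the lexicographically smallest point of $C\cap\U$. This point is computable in time $N^{O(1)}$. Define the polytope
\begin{equation}\label{eq:Y}
Y=\{x\text{ a plan from $s$ that ends in }W:\ \Phi_x(\Delta_C)\ge\Pd+\epsilon\ \text{for all such }C\}.
\end{equation}
By \eqref{eq:lip}, $\X_{\Pd+\epsilon}(s,W)\subseteq Y\subseteq\X_{\Pd}(s,W)$. The dimension of $Y$ and the length of each of its inequalities are $N^{O(d)}$.

Run the ellipsoid method on $Y$, and answer a query $x$ as follows. If $x$ is not a plan from $s$ that ends in $W$, return a violated linear constraint. Otherwise decide whether $\Phi_x(\Delta)<\Pd$ for some $\Delta\in\U$. If not, stop and output $x$. If so, $bd$ further decisions, each halving one side of a box, locate a cell $C$ that contains such a $\Delta$. Then $\Phi_x(\Delta_C)<\Pd+\epsilon$ by \eqref{eq:lip}, and we return this violated constraint.

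Each answer takes time $N^{O(d)}$ and is a correct answer of a separation oracle for $Y$. So, unless it is stopped earlier with a safe plan, the method finds a point of $Y$ or proves $Y=\emptyset$ in total time $N^{O(d)}$.
\end{proof}

In particular, for a fixed MDP the time is polynomial in the size of the FSA, the deadline, and $\log(1/\epsilon)$.

\subsection{Reinforcement Learning with Constraint Satisfaction}

By Theorem~\ref{th:exact}, any rule for choosing among safe plans is admissible. We now choose them so as to maximize the return.

\begin{definition}[Menu]
A menu consists of a set $W\ni s_{init}$ and nonempty compact sets $Y(s)\subseteq\X_{\Pd}(s,W)$ for $s\in W$. Under \eqref{eq:cond}, the \emph{full menu} has $W=W^*$ and $Y(s)=\X_{\Pd}(s,W^*)$.
\end{definition}

Let $\beta=\gamma^T$ and $\bar V=1/(1-\gamma)$. Write $s(t)$ and $z(t)$ for the state and the state-action pair at step $t$ of an episode. For a menu, a nonempty compact set $\C\subseteq\U$, and rewards $\tilde R$ in $[0,1]$, consider
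\begin{equation}\label{eq:bell}
V(s)=\max_{x\in Y(s),\ \Delta\in\C}\ \Ex^{\pi_x}_\Delta\Big[\sum_{t<T}\gamma^t\tilde R(z(t))+\beta V(s(T))\Big],\qquad s\in W.
\end{equation}
The right side is a monotone $\beta$-contraction. So \eqref{eq:bell} has a unique solution, which takes values in $[0,\bar V]$ and grows with $\C$, $\tilde R$, and the menu. Let $V^*$ be the solution for $\C=\{\Delta_M\}$ and $\tilde R=R$.

For the full menu, $V^*(s)$ is the largest expected return of any learner that is admissible from $s$, even one designed with knowledge of $\Delta_M$ and $R$. Indeed, such a learner uses only plans from the menu by Theorem~\ref{th:exact}(a), and the expectation in \eqref{eq:bell} depends on a policy only through its plan by Lemma~\ref{lem:plan}. Iterating \eqref{eq:bell} bounds its return by $V^*(s)$, and the maximizing plans attain this bound.

\begin{center}
\begin{tabular}{l}
\hline
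\textbf{Alg. 2: Optimistic Learning over Safe Plans}\\
\hline
\emph{Input:} $\U$, $\gamma$, and a menu $(W,Y)$\\
\hline
1: \textbf{for} $m=1,2,\dots$\\
2: \quad\textbf{if} $m\in\{1,2,4,\dots\}$, or during episode $m-1$ a pair was tried for the first time\\
\qquad\quad or the number of trials of an uncertain pair reached a value in $\{1,2,4,\dots\}$\\
3: \qquad $\nu(z)\leftarrow$ number of trials of $z$;\quad $\hat\Delta\leftarrow$ empirical transition frequencies\\
4: \qquad $\C\leftarrow\big\{\Delta\in\U:\nu(z)\big(\Delta(z,s')^{1/2}-\hat\Delta(z,s')^{1/2}\big)^2\le\ln(2dTm^4)\ \ \forall(z,s')\in E\big\}$,\\
\qquad\qquad or $\C\leftarrow\U$ if this set is empty\\
5: \qquad $\tilde R(z)\leftarrow R(z)$ if $z$ has been tried, and $1$ otherwise\\
6: \qquad solve \eqref{eq:bell} and store a maximizer $(x_s,\Delta_s)$ for each $s\in W$\\
7: \quad follow the policy of the plan $x_{s_m}$ for $T$ steps\\
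\hline
\end{tabular}
\end{center}

Alg.~2 updates its estimates occasionally (lines 2--5) and then plans optimistically (line 6), following \cite{jaksch}. The estimates decide which safe plan is used, but never which plans count as safe.

To analyze it we need a subadditivity bound for the Hellinger distance. Bounds of this type are known \cite{jayram,foster}, and we prove the stopped version that we use.

\begin{lemma}\label{lem:hell}
Let $P$ and $P'$ be the laws of an episode under one policy $\pi$ and the models $\Delta$ and $\Delta'$. Let $h^2(z)=\sum_{s'}\big(\sqrt{\Delta(z,s')}-\sqrt{\Delta'(z,s')}\big)^2$. For any stopping time $\tau\le T$,
\[
\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{P'(\omega)}\big)^2\le10\,\Ex_P\sum_{t<\tau}h^2(z(t))+5P(\tau<T),
\]
where $\omega$ ranges over complete episodes.
\end{lemma}

\begin{proof}
Cut each branch of the tree of partial histories at the first $\omega$ where $\tau$ is reached or $P'(\omega)>4P(\omega)$. Consider an inner node $\omega$ with last state $s$. Replacing it by its children lowers the sum of $\sqrt{PP'}$ by
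\[
\tfrac12\sqrt{P(\omega)P'(\omega)}\sum_a\pi(a\mid\omega)h^2(s,a)\le P(\omega)\sum_a\pi(a\mid\omega)h^2(s,a).
\]
Summing over the leaves, we get $\sum(\sqrt P-\sqrt{P'})^2=2-2\sum\sqrt{PP'}\le2\,\Ex_P\sum_{t<\tau}h^2(z(t))$.

A leaf of length $T$ contributes its own term to the sum in the lemma. The extensions of a shorter leaf contribute at most $P+P'$, evaluated at the leaf. If $P'>4P$, this is at most $5(\sqrt P-\sqrt{P'})^2$. Otherwise it is at most $5P$, and the leaf belongs to the event $\{\tau<T\}$.
\end{proof}

Let $G_m$ be the infinite discounted sum of the rewards collected from the start of episode $m$ onward, with discounting counted from that moment.

\begin{theorem}\label{th:regret}
For any menu, Alg.~2 is admissible. For every $\Delta_M\in\U$, every $R$, and every $K\ge1$, with $\Lambda=\ln(2dTK^4)$,
\begin{equation}\label{eq:reg}
\Ex\sum_{m=1}^K\big(V^*(s_m)-G_m\big)=O\left(\frac{\Lambda}{1-\gamma}\sqrt{\frac{dK}{1-\gamma^T}}+\frac{|S||A|+d\Lambda^2}{(1-\gamma)(1-\gamma^T)}\right),
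\end{equation}
where the implied constant is absolute. In particular, whenever an admissible learner exists, Alg.~2 with the full menu has this regret against the best admissible learner.
\end{theorem}

\begin{proof}
Admissibility follows from Lemma~\ref{lem:plan} and the definition of a menu. Let $V_m$, $\tilde R_m$, and $\Delta_m$ be the value function, the rewards, and the maximizing model in force in episode $m$. Among episodes $2,\dots,K+1$, at most $J=|S||A|+(d+1)\log_2(2KT)$ begin with an update.

\textbf{Step 1: confidence sets.} Call an episode \emph{bad} if the set $\C$ in force does not contain $\Delta_M$. The Bernoulli relative entropy of $\hat p$ with respect to $p$ is at least $(\sqrt{\hat p}-\sqrt p)^2$. By the Chernoff bound, the mean $\hat p$ of $\nu$ independent trials therefore satisfies $\Pr(\nu(\sqrt{\hat p}-\sqrt p)^2>c)\le2e^{-c}$. Take a union bound over $E$ and $\nu\le mT$. The probability that an update occurs at episode $m$ and excludes $\Delta_M$ is then at most $m^{-3}$. That update stays in force for at most $m$ episodes. So the expected number of bad episodes is at most $\sum_mm^{-2}\le2$. In all other episodes $V_m\ge V^*$.

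\textbf{Step 2: estimation error.} Let $\eta_m^2\le2$ be the left side in Lemma~\ref{lem:hell} for episode $m$, given $\Hist_m$, with $\Delta=\Delta_M$ and $\Delta'=\Delta_m$. Let $\tau_m$ count the steps of this episode up to and including the first one at which the number of trials of an uncertain pair reaches a power of two. Put $\tau_m=T$ if there is no such step. At most $d\log_2(2KT)$ of the first $K$ episodes have $\tau_m<T$.

Suppose that a step $t<\tau_m$ is the $i$-th trial overall of a pair $z$ that has $d_z\ge1$ uncertain transitions. No power of two lies strictly between the stored count $\nu(z)$ and $i$, so $i\le2\max\{1,\nu(z)\}$. If the episode is not bad, both models lie in $\C$, and
\[
h^2(z)\le\frac{4\Lambda d_z}{\max\{1,\nu(z)\}}\le\frac{8\Lambda d_z}{i}.
\]
Summing over $z$ and $i\le KT$, we obtain from Lemma~\ref{lem:hell}
\[
I:=\Ex\sum_{m\le K}\eta_m^2\le4+80d\Lambda\big(1+\ln(KT)\big)+5d\log_2(2KT)=O(d\Lambda^2).
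\]

\textbf{Step 3: value error.} We use a total variance argument, as in \cite{azar}. For episode $m$ let
\[
Z_m=\sum_{t<T}\gamma^t\tilde R_m(z(t))+\beta V_m(s_{m+1})\in[0,\bar V],\qquad\xi_m=V_m(s_m)-\Ex[Z_m\mid\Hist_m],
\]
and let $\sigma_m^2$ be the variance of $Z_m$ given $\Hist_m$. By \eqref{eq:bell}, $V_m(s_m)$ is the mean of $Z_m$ under $\Delta_m$. Sum $Z_m-\Ex[Z_m\mid\Hist_m]$ against the identity $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:xi}
|\xi_m|\le2\sigma_m\eta_m+\bar V\eta_m^2.
\end{equation}
Since $Z_m\le(1-\beta)\bar V+\beta V_m(s_{m+1})$, convexity of the square gives
\[
\sigma_m^2\le(1-\beta)\bar V^2+\Ex[V_m(s_{m+1})^2\mid\Hist_m]-V_m(s_m)^2+2\bar V|\xi_m|.
\]
In expectation, the middle terms telescope between updates. Put $\Xi=\Ex\sum_{m\le K}|\xi_m|$ and $K'=(1-\beta)K+J+1$. Then $\Ex\sum_{m\le K}\sigma_m^2\le\bar V^2K'+2\bar V\Xi$, and \eqref{eq:xi} yields
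\[
\Xi\le2\sqrt{I(\bar V^2K'+2\bar V\Xi)}+\bar VI\le2\bar V\sqrt{IK'}+\tfrac12\Xi+5\bar VI.
\]
Hence $\Xi\le4\bar V\sqrt{IK'}+10\bar VI$.

\textbf{Step 4: regret.} Let $u_m=\Ex[V_m(s_m)-G_m]$, so that $|u_m|\le\bar V$. If episode $m+1$ does not begin with an update, then $V_{m+1}=V_m$, and $\tilde R_m=R$ on the pairs tried in episode $m$. In that case
\[
Z_m-G_m=\beta\big(V_{m+1}(s_{m+1})-G_{m+1}\big).
\]
Otherwise the left side exceeds the right side by at most $\bar V$. Taking expectations and summing gives $(1-\beta)\sum_{m\le K}u_m\le\Xi+\bar V(J+2)$. By Step 1, the regret is at most $\sum_{m\le K}u_m+2\bar V$. The bounds on $\Xi$, $I$, and $J$ now give \eqref{eq:reg}.
\end{proof}

Alg.~2 can be implemented by linear programming if $\Pd+\epsilon\le Pr^*(s_{init})$ and $\gamma$ is a rational part of the input. Run Alg.~1, keeping a state exactly when its polytope \eqref{eq:Y} is nonempty. The final polytopes form a menu that contains the full menu for $\Pd+\epsilon$, and each uses at most $(2T|S|/\epsilon)^d$ cells. Round the intervals in line 4 slightly outward to rational endpoints, which changes only constants.

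In line 6, replace $\C$ by a finite subset that is $(1-\beta)/(mT|S|)$-dense in it. By \eqref{eq:lip}, this lowers $V$ by at most $\bar V/m$, which adds $O(\bar V\Lambda)$ to the regret. Now \eqref{eq:bell} describes a finite discounted MDP whose actions pair a vertex of $Y(s)$ with a model. Its occupancy linear program needs one scaled plan for each state and model. An update thus takes time $(Nm\bar V/\epsilon)^{O(d)}$, and admissibility remains exact.

\subsection{Limits of Efficient Computation}

The recursion \eqref{eq:f} takes polynomial time for every $d$, and one may hope that a better recursion computes $Pr^*$. We show that there is none. The reduction uses an intermediate model.

\begin{definition}[Test]
A test $\Gamma$ with $k$ coins is a rooted acyclic graph whose leaves are marked ``win'' or ``lose'', and whose root-to-leaf paths all have the same length $L$. At a choice node, the agent selects a successor. At a chance node, the successor has a known rational distribution. At a coin node, a specified coin $j$ is flipped, and the outcome $b\in\{0,1\}$ determines the successor. Flips of coin $j$ are independent and equal $1$ with probability $\theta_j$. The agent sees the path and all outcomes. The value is $val(\Gamma)=\max_\pi\min_{\theta\in[0,1]^k}\Pr^\pi_\theta(\text{win})$.
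\end{definition}

Equal path lengths can be arranged by adding trivial chance nodes. A test may use one coin at many nodes. In an MDP with interval bounds, however, a coin belongs to a single state, which cannot remember where the agent came from. The next lemma stores this information in the clock, and uses the deadline to make the agent report it truthfully.

\begin{lemma}\label{lem:clock}
From a test $\Gamma$ one can compute in polynomial time an instance with $\phi=[H^0B]^{[0,T]}$ and rationals $\alpha_0\ge0$, $\alpha_1>0$ such that $Pr^*(s_{init})=\alpha_0+\alpha_1\,val(\Gamma)$.
\end{lemma}

\begin{proof}
Number the nodes $0,\dots,n-1$ in topological order, with the root $0$ as $s_{init}$. Let $T=3n$, $\lambda=1/(n+1)$, and $p_u=(n-u)\lambda$.

The MDP contains a chain $c_T\to\dots\to c_0$, which is followed under all actions. The state $c_0$ is absorbing and is the only state labeled $B$. To \emph{win} is to move to $c_0$. To \emph{lose} is to move to $c_T$, from which $B$ is reached after the deadline. The other states are the nodes of $\Gamma$, three states $\langle j\rangle,\langle j,0\rangle,\langle j,1\rangle$ for each coin, and delay states. To \emph{continue} from $u$ to a successor $u'$ is to follow a private deterministic path of delay states. Its length is such that an agent who was at $u$ at time $3u$ arrives at $u'$ at time $3u'$.

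The remaining transitions are as follows. All unlisted actions and all unassigned probability lead to losing.
\begin{itemize}
\item At a leaf, the agent wins or loses as marked.
\item At a choice or chance node, it wins with probability $1/2$. With probability $\lambda/2$ it continues to the selected or drawn successor.
\item At a node $u$ with coin $j$, it wins with probability $(1-p_u)/2$ and moves to $\langle j\rangle$ with probability $1/2$.
\item At $\langle j\rangle$, one action leads to $\langle j,1\rangle$ or $\langle j,0\rangle$, with probabilities $\theta_j$ and $1-\theta_j$. Their bounds are $[0,1]$, and these are the only uncertain transitions.
\item At $\langle j,b\rangle$, the agent names a node $\hat u$ that uses coin $j$. With probability $p_{\hat u}$ it moves to $c_{T-3\hat u-3}$. With probability $\lambda$ it continues from $\hat u$ to the successor of $\hat u$ for outcome $b$.
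\end{itemize}

Suppose that the agent has been truthful so far and reaches $\langle j,b\rangle$ from $u$. The time is then $3u+2$. The move to $c_{T-3\hat u-3}$ brings it to $B$ at time $T+3(u-\hat u)$, which meets the deadline exactly when $\hat u\ge u$. Thus, for every $\theta$, naming $u$ satisfies $\phi$ with probability at least $p_u$. Naming $\hat u>u$ gives at most $p_{\hat u}+\lambda\le p_u$, and naming $\hat u<u$ gives at most $\lambda\le p_u$. So replacing the first false report or unlisted action by truthful play from then on never lowers the probability of satisfaction.

Truthful policies correspond to strategies $\pi$ in $\Gamma$. At every inner node, a truthful agent secures $\phi$ with total probability $1/2$ and continues with probability $\lambda/2$, whatever the outcome of the coin. Its probability of satisfaction is therefore
\[
\tfrac12\sum_{i=0}^{L-1}(\lambda/2)^i+(\lambda/2)^L\,{\Pr}^\pi_\theta(\text{win}),
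\]
which defines $\alpha_0$ and $\alpha_1$. Finally, a truthful agent is on the chain at time $T$. Every episode that starts on the chain satisfies $\phi$ surely and stays there. Hence only the first episode limits $Pr^*(s_{init})$.
\end{proof}

We also use a theorem of Kalai, Raz and Rothblum \cite{krr}. In a one-round multi-prover proof, a randomized polynomial-time verifier sends one question to each of polynomially many provers and then checks their answers. A strategy $P(\ba\mid\bq)$ is \emph{no-signaling} if the joint law of the answers of any set of provers depends only on their own questions. The theorem states that every language in EXPTIME has such a proof system with two properties. On inputs in the language, some no-signaling strategy is always accepted. On other inputs, every no-signaling strategy is accepted with probability at most $1/2$.

This theorem was applied to linear programming in \cite{krregev}, and the link between succinct zero-sum games and EXPTIME goes back to \cite{fks}. Our reduction builds on both ideas.

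\begin{theorem}\label{th:hard}
\begin{itemize}
\item[(a)] Distinguishing $Pr^*(s_{init})\ge\Pd+\epsilon$ from $Pr^*(s_{init})<\Pd$ is EXPTIME-complete, even for $\phi=[H^0B]^{[0,T]}$. In particular, it cannot be done in time $N^{O(1)}$.
\item[(b)] Under the Exponential Time Hypothesis, for general FSAs and any computable function $g$, no algorithm distinguishes $Pr^*(s_{init})\ge0.99$ from $Pr^*(s_{init})\le0.01$ in time $g(d)N^{o(d)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Membership follows from Theorem~\ref{th:compute}, and the last claim follows from hardness and the time hierarchy theorem. For hardness, fix a language $\mathcal L$ in EXPTIME and an input. Let $\ell$ be the total number of answer bits in its proof system.

\textbf{Step 1: a linear system.} For $0\ne\chi\in\{0,1\}^\ell$, let $\bq|_\chi$ list the questions of those provers whose answer bits meet the support of $\chi$. Introduce variables $y_{\chi,\bq|_\chi}\in[-1,1]$, and put
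\[
2^\ell P_y(\ba\mid\bq)=1+\sum_{\chi\ne0}(-1)^{\chi\cdot\ba}\,y_{\chi,\bq|_\chi}.
\]
Summing over the answer of one prover cancels all terms that involve this prover. So $P_y$ is a no-signaling strategy whenever it is nonnegative. Conversely, every no-signaling strategy has this form, by Fourier expansion.

The \emph{rows} are the expressions $2^\ell P_y(\ba\mid\bq)$, together with $-2^\ell P_y(\ba\mid\bq)$ for each random string on which the verifier asks $\bq$ and rejects $\ba$. If the input is in $\mathcal L$, all rows can be made nonnegative. Conversely, suppose that all rows are at least $-1/8$. Then $2^\ell P_{8y/9}=\frac19+\frac89\,2^\ell P_y$ is nonnegative, and it is at most $2/9$ on rejected answers. This strategy is accepted with probability at least $7/9$, so the input is in $\mathcal L$.

\textbf{Step 2: short constraints.} A \emph{term} is a variable, a negated variable, or $\pm1$. Each row $i$ is a sum of $2^\ell$ terms, which we denote by $y_{i,\omega}$ for $\omega\in\{0,1\}^\ell$. For each shorter string $\omega$, add a variable $y_{i,\omega}\in[-1,1]$. Call the following quadruples of terms \emph{valid}, in any order:
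\[
(y_{i,\omega0},\,y_{i,\omega1},\,-y_{i,\omega},\,-y_{i,\omega}),\qquad(y_{i,\emptyset},\,y_{i,\emptyset},\,1,\,-1),\qquad(y_u,\,-y_u,\,1,\,-1),
\]
where $|\omega|<\ell$ and $y_u$ is any variable. Variables have names of polynomial length, and validity is decidable in polynomial time.

If all rows are nonnegative, let each new variable be the average of its two children. Then every valid quadruple has a nonnegative sum.

Conversely, let $\epsilon_0=2^{-\ell-4}/(\ell+1)$. Suppose that four assignments $y^1,\dots,y^4$ give every valid quadruple a sum of at least $-\epsilon_0$, where the $j$-th term is evaluated under $y^j$. Quadruples of the third kind give $\|y^j-y^1\|_\infty\le\epsilon_0$. So all sums are at least $-4\epsilon_0$ under $y^1$ alone. The first two kinds then give
\[
-2\epsilon_0\le y^1_{i,\emptyset}\le2^{-\ell}\,\mathrm{row}_i(y^1)+2\ell\epsilon_0.
\]
Every row is thus at least $-1/8$, and the input is in $\mathcal L$.

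\textbf{Step 3: a test with deterministic coins.} Encode the $j$-th term of a quadruple by a variable name $u_j$ and the two-bit table of a map $\psi_j:\{\pm1\}\to\{\pm1\}$. The four possible maps represent $y_{u_j}$, $-y_{u_j}$, $1$, and $-1$. The Cook--Levin construction gives a polynomial-size CNF formula in these bits and some auxiliary bits. The auxiliary bits can be set to satisfy it exactly when the quadruple is valid. Use one coin for each bit, and let $k$ be their number.

The test $\Gamma_0$ draws $j\in\{1,\dots,4\}$ uniformly, flips the coins of $u_j$, and lets the agent choose $b\in\{\pm1\}$. It then evaluates the formula clause by clause, with a fresh flip for each occurrence of a bit. If the formula is false, the agent wins. Otherwise the test flips the coin that holds $\psi_j(b)$, and the agent wins if it shows $+1$. The test remembers only $j$, $b$, its position, and a constant number of bits, so it has polynomial size.

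Let $\theta\in\{0,1\}^k$. The agent sees only $(j,u_j)$ before it chooses. Its strategies therefore correspond to four assignments, with $y^j_u$ the mean of $b$ on seeing $(j,u)$. If $\theta$ satisfies the formula, the winning probability is $\frac12$ plus one eighth of the sum of the encoded quadruple. Otherwise it is $1$. By Step 2, the max-min value $val_0$ of $\Gamma_0$ over $\theta\in\{0,1\}^k$ is at least $\frac12$ for inputs in $\mathcal L$, and at most $\frac12-\epsilon_0/8$ for other inputs.

\textbf{Step 4: arbitrary coins.} Let $r$ bound the number of flips in a run of $\Gamma_0$, and let $\kappa=1/(kr+1)$. The test $\Gamma$ runs $\Gamma_0$ with probability $\kappa$. Otherwise it flips a uniformly chosen coin twice, and the agent wins if the outcomes differ.

Let $\bar\theta\in\{0,1\}^k$ be obtained by rounding each coordinate of $\theta$, and let $\mu=\|\theta-\bar\theta\|_\infty\le1/2$. For any strategy, passing from $\bar\theta$ to $\theta$ lowers the contribution of the first branch by at most $\kappa r\mu$, by coupling. It raises that of the second branch from $0$ to at least $(1-\kappa)\,2\mu(1-\mu)/k\ge\kappa r\mu$. So the minimum over $\theta$ is attained in $\{0,1\}^k$, and $val(\Gamma)=\kappa\,val_0$.

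Apply Lemma~\ref{lem:clock}, and take $\epsilon=\alpha_1\kappa\epsilon_0/16$ and $\Pd=\alpha_0+\alpha_1\kappa/2-\epsilon$. These numbers have polynomially many bits, which completes the reduction.

\medskip
(b) Under the Exponential Time Hypothesis, the existence of a $k$-clique in a graph on $\{1,\dots,n\}$ cannot be decided in time $g(k)n^{o(k)}$ \cite{chen}. Take an MDP with a hub $s_{init}$, from which the agent can go to any of $k$ coins, flip it, and return. All states have distinct labels, and $d=2k$.

A \emph{reading} of a coin consists of $\lceil8n^2\ln(200k^2)\rceil$ flips. It returns the vertex $i$ if the observed frequency is within $1/(4n)$ of $i/n$, and it returns nothing if there is no such $i$. The FSA prescribes a fixed schedule that takes a fresh reading of both coins for each pair of coins and ends at the hub. It rejects if the agent departs from the schedule, or if every pair of readings returns two adjacent vertices. It stores only its position, one count, one vertex, and one bit. So $N=n^{O(1)}$ for $k\le n$.

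By Hoeffding's inequality, with probability at least $0.99$ every frequency differs from the corresponding $\theta_j$ by less than $1/(4n)$. If $i_1,\dots,i_k$ is a clique and $\theta_j=i_j/n$, the FSA rejects on this event. Hence $Pr^*(s_{init})\le0.01$.

For arbitrary $\theta$, on the same event, a reading of coin $j$ can return $i$ only if $|\theta_j-i/n|<1/(2n)$. This determines $i$. So a rejection of the prescribed schedule exhibits a clique. If there is no clique, then $\{s_{init}\}$ is $0.99$-sustainable.
\end{proof}

\section{Case Study}

We compare the methods analytically on a pickup and delivery problem with five states. There is a hub $O$, two pickup points $P_1,P_2$, and two docks $D_1,D_2$, each labeled by its name. At the hub the robot can stay, move to either pickup point, or ride a conveyor. A ride ends at $D_1$ with an unknown probability $\theta\in[0,1]$, and at $D_2$ otherwise. From every other state, all actions lead to the hub. Thus $d=2$. Let $n\ge2$ and $T=2n+4$.

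\emph{Certified probability.} The robot must pick up a parcel and deliver it to the matching dock:
\[
\phi_1=\bigvee_{i=1,2}\Big([H^0P_i]^{[3,4]}\wedge[H^0D_i]^{[5,T]}\Big).
\]
At most one pickup point can be visited at times $3$ and $4$. A dynamic adversary then sends all later rides to the other dock. Hence $f_0\equiv0$, and neither \cite{lin} nor \cite{hamel} applies for any $\Pd>0$.

Now let the robot ride once, pick up the parcel for the dock that it reached, and ride $n$ more times, never staying at the hub. This fits the time windows from every starting state. It fails only if the first of $n+1$ independent rides is the only one to reach its dock. At most one ride can have this property, so by symmetry the failure probability is at most $1/(n+1)$. Thus $Pr^*(s)\ge n/(n+1)$ for all $s$. Using the observation is essential: if the pickup ignores it, one of $\theta=0$ and $\theta=1$ gives a probability of at most $1/2$.

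\emph{Collected reward.} Let $\phi_2=\phi_1\vee[H^{T-1}O]^{[1,T]}$, so that waiting at the hub is also acceptable. Now $f_0\equiv1$, and all the methods apply. Let $\Pd=n/(n+1)$ and $s_{init}=O$. Give reward $1$ for each departure from the hub and $0$ otherwise. The policy above is admissible and departs at every second step, so $V^*(O)=1/(1-\gamma^2)$. Alg.~2 approaches the optimal return in the sense of \eqref{eq:reg}.

The guarantees in \cite{lin,hamel} use only the bounds at each step, so they also hold against a dynamic adversary. These methods must therefore wait for the whole episode with probability at least $\Pd$. This event involves no ride, so its probability does not depend on $\theta$. Their expected return is at most $V^*(O)/(n+1)$, however long they are trained.

\emph{Narrow intervals.} The gap does not depend on a wide prior. Let $\theta\in[\frac12-\alpha,\frac12+\alpha]$ for any $\alpha\in(0,\frac12]$, and let $T=4n$. The constraint now asks for $2n$ rides, such that the numbers of arrivals at $D_1$ in the first $n$ and in the last $n$ differ by at most $\alpha n$. The difference has mean $0$ for every fixed $\theta$, while a dynamic adversary can give it mean $2\alpha n$. Hoeffding's inequality yields $Pr^*(O)\ge1-2e^{-\alpha^2n}$ and $f_0(O)\le e^{-\alpha^2n}$.

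\section{Conclusion}

We determined exactly when interval bounds on the transition probabilities allow a bounded TL constraint to be satisfied with a desired probability in every episode of learning. Under this condition alone, optimistic learning over safe plans has square-root regret against the best learner with the same guarantee. The threshold is computable in polynomial time for a fixed number of uncertain transitions, and computing it is EXPTIME-complete in general. The recursion of \cite{lin} therefore remains the practical choice when many transitions are uncertain. It would be useful to find inexpensive bounds between the two thresholds, for example by counting only a few selected transitions.

\section*{Appendix}
\noindent\emph{Time Window Temporal Logic \cite{twtl}:} Our examples are Boolean combinations of formulas $[H^kB]^{[a,b]}$ with $B\in AP$. Such a formula holds on $\mathbf o$ if $B$ is true at $k+1$ consecutive times that all lie in $[a,b]$. In particular, $[H^0B]^{[0,T]}$ says that $B$ is visited by time $T$. Theorems~\ref{th:exact}--\ref{th:regret} apply to every bounded constraint given by a total FSA.

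\end{document}
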